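# A Short Martingale Proof for Incentivized Sequential Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem that tempering a growth-optimal e-process improves its chance of rejection when observations are bought by an agent who is free to quit. We prove the Gaussian and composite-null versions, under their original hypotheses, from one random-walk lemma. The lemma follows from the law of large numbers and three applications of optional stopping. Its proof needs no change of measure, overshoot estimate, concentration inequality, or threshold structure for the agent's policy. It also gives an explicit upper bound on the quitting boundary for every reward.

## 1 Introduction

Suppose that a firm will be rewarded once the evidence for its product reaches a level set by a regulator. Each observation costs money, so a run of bad outcomes may lead the firm to drop a product that it knows to be good. The paper *Incentivized Sequential Testing* (Anonymous, n.d.), called the source paper below, finds the exponential rate at which the probability of this event vanishes. It concludes that the regulator should prefer a slightly tempered test to the one whose evidence grows fastest.

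Two questions must be answered to find the rate: where does the firm quit, and how likely is the evidence to fall that far? The source paper answers the first by establishing a threshold policy and locating it with Chernoff bounds and the overshoot inequality of Lorden (1970). It answers the second by tilting the data distribution and controlling the overshoot again under the tilted law.

In this note we answer both questions by optional stopping under the original law. Let the log-evidence $S_n$ have drift $g>0$, and let $\kappa>0$ make $e^{-\kappa S_n}$ a martingale. The main observation is that

$$S_n+\frac{e^{-\kappa S_n}-1}{\kappa}$$

is nonnegative and also has drift $g$. Consequently, any plan that climbs a distance $x$ with probability $p$ uses at least $p(x-1/\kappa)/g$ observations on average. This identifies distances at which the firm must quit, and a fixed sample size identifies distances at which it must continue. To bound the quitting probability from below, we increase $\kappa$ slightly and use the slack to discard paths with a large downward jump. On the remaining paths the overshoot is bounded automatically.

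## 2 Related Work

The model, the exponents, and both theorems are due to the source paper, whose Appendices A.1 and A.3 contain the only earlier proofs we know. On the statistical side, growth optimality is developed by Grünwald et al. (2024). Clerico et al. (2026) replace it with preferences over the rejection time, and Forré (2026) studies tempered likelihood ratios through their type-II error exponents.

On the economic side, Bates et al. (2022) connect e-values to contracts, and McClellan (2022) designs approval rules for an experimenter who can quit. Chugg et al. (2026) analyze an agent's stopping decision with exponential supermartingales. Their agent pays an entry fee and discounts its rewards, whereas the agent here pays for each observation.

Our tools come from classical sequential analysis and ruin theory. The linear and exponential martingales underlie the identities of Wald (1947). The function combining them above also appears in the mean time to a Brownian drawdown (Taylor, 1975), familiar as the CUSUM run-length formula. Our upper bound on the quitting probability is Lundberg's inequality, with its usual martingale proof (Kingman, 1964). Kingman (1970), Ross (1974), and Meilijson (2008) give matching lower bounds when the conditional excess of an increment is uniformly controlled. We avoid that condition by truncation, a standard device in renewal theory and large deviations. Our contribution is to use these tools to shorten the analysis of the agent's problem.

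## 3 Problem Setup

The observations $X_1,X_2,\ldots$ are independent with a law $Q$ known to the agent. Unmarked probabilities and expectations refer to $Q$. For each e-process considered below, the logarithm is a random walk

$$S_n=Y_1+\cdots+Y_n,\qquad S_0=0,$$

where $Y_i$ is a fixed integrable function of $X_i$ with mean $g>0$. The passage times $\tau_x=\inf\{n\ge0:S_n\ge x\}$ are therefore finite almost surely. The null is rejected at time $\tau_U$, where $U=U_\alpha=\log(1/\alpha)$.

We measure payoffs in units of the cost of one observation, so rejection pays the reward–cost ratio $\rho>0$. At distance $x$ from rejection, the agent's value is

$$v_\rho(x)=\sup_\sigma\big\{\rho\,\mathbb P(\tau_x\le\sigma)-\mathbb E(\tau_x\wedge\sigma)\big\}\in[0,\rho], \tag{1}$$

where $\sigma$ ranges over stopping times. Bounded stopping times suffice: replace $\sigma$ by $\sigma\wedge N$ and apply monotone convergence to each term. Backward induction with horizon $N$, followed by the same limit, shows that the value depends on the past only through $x$ and gives the model's Bellman equation

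$$v_\rho(x)=\max\{0,C_\rho(x)\},\qquad C_\rho(x)=-1+\mathbb E\,v_\rho(x-Y_1),\qquad x>0.$$

As in the source paper, the agent quits as soon as $C_\rho(x)\le0$, or equivalently $v_\rho(x)=0$. The quitting boundary and the time at which sampling ends are thus

$$a_\rho=\inf\{x>0:v_\rho(x)=0\},\qquad T=\inf\{n\ge0:S_n\ge U\text{ or }v_\rho(U-S_n)=0\}.$$

Since $T\le\tau_U$, this time is finite almost surely. The success probability is $\pi=\mathbb P(S_T\ge U)$, and the quitting probability is $q=1-\pi$.

**Remark 3.1.** This rule is optimal for the agent. The Bellman equation makes $v_\rho(U-S_{n\wedge T})-(n\wedge T)$ a martingale, and bounded and monotone convergence give $v_\rho(U)=\rho\pi-\mathbb ET$. The proofs below use only (1) and the definitions of $a_\rho$ and $T$.

## 4 Improvement over the Growth-Optimal E-Process

### 4.1 The Gaussian case

Take the null $N(0,1)$ and the alternative $Q=N(\mu,1)$, with $\mu>0$. Tempering the likelihood ratio by $\lambda\in(0,1]$ gives the increments

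$$Y_i=\lambda\mu X_i-\lambda^2\mu^2/2.$$

Denote the success probability by $\pi_{\alpha,\rho}(\lambda)$.

**Theorem 4.1 (source paper, Theorem 4.2).** Let $\rho_\alpha\mu^2/(2U_\alpha)\to r>1$ as $\alpha\downarrow0$, and fix $\lambda\in(0,1]$ such that $r(2\lambda-\lambda^2)>1$. Then the agent takes a first observation once $\alpha$ is small enough, and

$$-\frac{\log\{1-\pi_{\alpha,\rho_\alpha}(\lambda)\}}{U_\alpha}\longrightarrow I_r(\lambda)=\Big(\frac2\lambda-1\Big)\{r(2\lambda-\lambda^2)-1\}.$$

Furthermore, $I_r'(1)=-2(r-1)<0$, and each fixed $\lambda<1$ close enough to one satisfies $\pi_{\alpha,\rho_\alpha}(\lambda)>\pi_{\alpha,\rho_\alpha}(1)$ for all small $\alpha$.

### 4.2 Beyond the Gaussian case: composite nulls

Let $\mathcal P_0$ be a convex null class that shares a dominating measure with $Q$. Suppose that $P_0^*$ minimizes $d_{\rm KL}(Q\|P_0)$ over $\mathcal P_0$, with minimum $\gamma^*\in(0,\infty)$. Put

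$$\ell^*=\log\frac{dQ}{dP_0^*},\qquad A(t)=\log\mathbb E_{P_0^*}e^{t\ell^*(X)},\qquad \psi_0(f)=\sup_{P_0\in\mathcal P_0}\log\mathbb E_{P_0}e^{f(X)}.$$

The tempered oracle Donsker–Varadhan e-process has increments

$$Y_i=\lambda\ell^*(X_i)-\psi_0(\lambda\ell^*).$$

Denote its quitting boundary by $a_{\lambda,\rho}$ and its success probability by $\pi^{\rm DV}_{\alpha,\rho}(\lambda)$. The choice $\lambda=1$ is growth optimal, a fact that motivates the comparison but plays no part in the proof.

**Assumption 4.2 (source paper, Assumption 4.5).** The laws $Q$ and $P_0^*$ are equivalent, and $A<\infty$ on an open interval containing $[0,1]$. For some $\eta>0$, we have $\psi_0(\lambda\ell^*)=A(\lambda)$ whenever $1-\eta\le\lambda\le1$.

**Theorem 4.3 (source paper, Theorem 4.7).** Under Assumption 4.2, let $\rho_\alpha\gamma^*/U_\alpha\to r>1$. Set $g(\lambda)=\lambda\gamma^*-A(\lambda)$ and $\delta^*=d_{\rm KL}(P_0^*\|Q)$. For each fixed $\lambda\le1$ close enough to one, the equation

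$$A(1-\kappa\lambda)+\kappa A(\lambda)=0 \tag{2}$$

has exactly one positive solution $\kappa(\lambda)$, and $a_{\lambda,\rho}/\rho\to g(\lambda)$ as $\rho\to\infty$. The agent takes a first observation once $\alpha$ is small enough, and

$$-\frac{\log\{1-\pi^{\rm DV}_{\alpha,\rho_\alpha}(\lambda)\}}{U_\alpha}\longrightarrow I_r(\lambda)=\kappa(\lambda)\Big\{\frac{rg(\lambda)}{\gamma^*}-1\Big\}.$$

At $\lambda=1$, with derivatives taken from the left,

$$\kappa(1)=1,\qquad g'(1)=0,\qquad I_r(1)=r-1,\qquad I_r'(1)=-(r-1)\Big(1+\frac{\gamma^*}{\delta^*}\Big)<0.$$

Each fixed $\lambda<1$ close enough to one therefore satisfies $\pi^{\rm DV}_{\alpha,\rho_\alpha}(\lambda)>\pi^{\rm DV}_{\alpha,\rho_\alpha}(1)$ for all small $\alpha$.

Both theorems follow by calculus from the next lemma.

**Lemma 4.4.** In the setting of Section 3, suppose that $\mathbb Ee^{-\kappa Y_1}=1$ for some $\kappa>0$. Then $a_\rho\le g\rho+1/\kappa$ for every $\rho>0$, and $a_\rho/\rho\to g$ as $\rho\to\infty$. If $U\to\infty$ and $g\rho/U\to s>1$, then $T\ge1$ for all large $U$, and

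$$-\frac{\log q}{U}\longrightarrow\kappa(s-1).$$

The proofs are in Appendix A.

## 5 Discussion

The table compares the probabilistic steps of the two proofs. The final differentiation of the exponent is essentially the source paper's calculation.

| Step | Source paper | This note |
|---|---|---|
| Shape of the quitting set | Monotonicity, limit at infinity, and treatment of the endpoint | Not needed |
| Upper bound on $a_\rho$ | Reduction to horizon $\lceil\rho\rceil$, Chernoff bound, and union bound | Optional stopping |
| Lower bound on $a_\rho$ | Wald's identity and Lorden's inequality | Law of large numbers |
| Upper bound on $q$ | Change of measure | Optional stopping |
| Lower bound on $q$ | Change of measure, tilted drift and moments, and the Lorden, Markov, and maximal inequalities | Truncation and optional stopping |

Lemma 4.4 requires only a first moment in the upper tail and no exponential moment beyond $\kappa$ in the lower tail. Its upper bound on $a_\rho$ is also nonasymptotic. For example, the untempered process has $\kappa=1$, so the agent declines to start whenever $\rho\gamma^*\le\log(1/\alpha)-1$.

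The longer argument does yield an intermediate estimate that ours bypasses: it determines $q$ up to constant factors in terms of the unknown boundary $a_\rho$. That estimate is not part of either theorem.

## A Appendix

### A.1 Proof of Lemma 4.4

*Proof.* **Step 1: the quitting boundary.** Define

$$\phi(z)=z+\frac{e^{-\kappa z}-1}{\kappa}.$$

Then $\phi(z)\ge\max\{0,\,z-1/\kappa\}$. The process $\phi(S_n)-gn$ is the sum of the mean-zero martingales $S_n-gn$ and $(e^{-\kappa S_n}-1)/\kappa$. For every bounded stopping time $\sigma$, optional stopping therefore gives

$$g\,\mathbb E(\tau_x\wedge\sigma)=\mathbb E\,\phi(S_{\tau_x\wedge\sigma})\ge(x-1/\kappa)\,\mathbb P(\tau_x\le\sigma).$$

Comparing with (1), we obtain

$$v_\rho(x)=0\qquad\text{for all }x\ge g\rho+1/\kappa. \tag{3}$$

In particular, $a_\rho\le g\rho+1/\kappa$.

For the other direction, fix $0<b<t<1$ and take the constant stopping time $\sigma=m=\lceil t\rho\rceil$ in (1). By the law of large numbers, as $\rho\to\infty$,

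$$\inf_{0<x\le bg\rho}v_\rho(x)\ge\rho\,\mathbb P(S_m\ge bg\rho)-m=\{1-t+o(1)\}\rho.$$

This is eventually positive, so $a_\rho\ge bg\rho$ for large $\rho$. Letting $b\uparrow1$ proves $a_\rho/\rho\to g$. If $U\to\infty$ and $g\rho/U\to s>1$, it follows that $a_\rho/U\to s$. Thus $a_\rho>U$, and hence $T\ge1$, for all large $U$. We consider only such $U$ from now on.

**Step 2: the quitting probability.** If the agent quits, then $U-S_T\ge a_\rho$. Optional stopping for $e^{-\kappa S_n}$ and Fatou's lemma give

$$1\ge\mathbb Ee^{-\kappa S_T}\ge q\,e^{\kappa(a_\rho-U)}. \tag{4}$$

For the lower bound, fix $\theta>\kappa$. The variable $Y_1$ is nonconstant, because $g>0$ and $\mathbb Ee^{-\kappa Y_1}=1$. Strict Jensen's inequality for the power $\theta/\kappa$ gives $\mathbb Ee^{-\theta Y_1}\in(1,\infty]$. By monotone convergence, there is a finite $K>0$, independent of $U$ and $\rho$, such that $\mathbb E[e^{-\theta Y_1}\mathbf 1\{Y_1\ge-K\}]\ge1$. Hence

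$$M_n=e^{-\theta S_n}\,\mathbf 1\{Y_1,\ldots,Y_n\ge-K\},\qquad M_0=1,$$

is a submartingale.

Put $d=g\rho+1/\kappa-U>0$. By (3), $S_n>-d$ for every $n<T$. The next increment either is at least $-K$ or sends $M$ to zero, so $0\le M_{n\wedge T}\le e^{\theta(d+K)}$ for all $n$. On rejection, $M_T\le e^{-\theta U}$. Optional stopping for this bounded submartingale yields

$$1\le\mathbb EM_T\le e^{-\theta U}+q\,e^{\theta(d+K)}. \tag{5}$$

Together, (4) and (5) say that

$$\kappa(a_\rho-U)\le-\log q\le\theta(d+K)-\log(1-e^{-\theta U}).$$

Both $(a_\rho-U)/U$ and $d/U$ tend to $s-1$. Divide by $U$, let $U\to\infty$, and then let $\theta\downarrow\kappa$. □

### A.2 Proof of Theorem 4.1

*Proof.* The increments are normal with mean $g=\mu^2(2\lambda-\lambda^2)/2>0$ and variance $\lambda^2\mu^2$. Therefore

$$\log\mathbb Ee^{-\kappa Y_1}=-\kappa g+\kappa^2\lambda^2\mu^2/2,$$

which vanishes at $\kappa=2/\lambda-1$. Lemma 4.4, with $s=r(2\lambda-\lambda^2)$, gives initial participation and the limit $I_r(\lambda)$.

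Differentiation gives $I_r'(1)=-2(r-1)<0$. For each $\lambda<1$ close enough to one, we thus have both $s>1$ and $I_r(\lambda)>I_r(1)$. Consequently,

$$\frac{1-\pi_{\alpha,\rho_\alpha}(\lambda)}{1-\pi_{\alpha,\rho_\alpha}(1)}=\exp\big[-U_\alpha\{I_r(\lambda)-I_r(1)+o(1)\}\big]\longrightarrow0, \tag{6}$$

which proves the strict improvement. □

### A.3 Proof of Theorem 4.3

*Proof.* **Step 1: the drift and the root.** By Assumption 4.2, $A$ is smooth near $[0,1]$ and may be differentiated under the expectation. Thus

$$A(0)=A(1)=0,\qquad A'(0)=-\delta^*,\qquad A'(1)=\gamma^*.$$

Since $Q\ne P_0^*$, the function $\ell^*$ is not almost surely constant, so Hölder's inequality makes $A$ strictly convex wherever it is finite. It follows that $0<\delta^*<\infty$ and that $A\le0$ on $[0,1]$.

For $\lambda\le1$ near one, the increments are $Y_i=\lambda\ell^*(X_i)-A(\lambda)$. Their mean is $g(\lambda)\ge\lambda\gamma^*>0$, with $g(1)=\gamma^*$ and $g'(1)=0$. Because $dQ=e^{\ell^*}dP_0^*$,

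$$\log\mathbb Ee^{-\kappa Y_1}=A(1-\kappa\lambda)+\kappa A(\lambda).$$

Hence (2) is exactly the hypothesis of Lemma 4.4. Substituting $u=1-\kappa\lambda<1$ turns it into

$$h(u)=\frac{A(\lambda)}{\lambda},\qquad\text{where } h(u)=\frac{A(u)}{u-1}.$$

The value $h(u)$ is the slope of the chord of $A$ from $u$ to $1$. It is strictly increasing on $\{u<1:A(u)<\infty\}$, so there is at most one solution. Since $h(0)=0$ and $h'(0)=\delta^*>0$, the function $h$ has a smooth inverse near zero. For $\lambda$ near one, this gives the solution $u(\lambda)=h^{-1}(A(\lambda)/\lambda)$, with $u(1)=0$ and $u'(1)=\gamma^*/\delta^*$. Therefore $\kappa(\lambda)=\{1-u(\lambda)\}/\lambda$ satisfies

$$\kappa(1)=1,\qquad\kappa'(1)=-\Big(1+\frac{\gamma^*}{\delta^*}\Big).$$

**Step 2: comparison of the exponents.** The number $s=rg(\lambda)/\gamma^*$ exceeds one for $\lambda$ near one. Lemma 4.4 then gives $a_{\lambda,\rho}/\rho\to g(\lambda)$, initial participation, and the limit $I_r(\lambda)$. Finally, $I_r(1)=r-1$, and $g'(1)=0$ gives

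$$I_r'(1)=(r-1)\kappa'(1)=-(r-1)\Big(1+\frac{\gamma^*}{\delta^*}\Big)<0.$$

Thus $I_r(\lambda)>I_r(1)$ for each $\lambda<1$ close enough to one, and (6) holds with $\pi^{\rm DV}$ in place of $\pi$. □
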